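# Sheaf-Based Federated Representation Learning Below the Square-Root Communication Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different latent spaces can be trained jointly by aligning their representations of $K$ shared pilot samples. For this problem, D'Acunto et al. (2026) prove that their Sheaf-FRL algorithm drives the squared gradient norm to $\mathcal O(1/T)$ in $T$ rounds. Each round transmits every pilot, so an $\varepsilon$-stationary point costs $\mathcal O(K\varepsilon^{-2})$ scalars. For encoders with bounded, Lipschitz Jacobians, we obtain the same rate, for the same stationarity measure, with $\tilde{\mathcal O}(K^{1/4}\varepsilon^{-2}+K^{5/6}\varepsilon^{-5/3}+K\varepsilon^{-1})$ bits. For joint stationarity in the parameters and the alignment maps, we need only $\tilde{\mathcal O}(\varepsilon^{-2}+K^{2/3}\varepsilon^{-5/3}+K\varepsilon^{-1})$ bits. The leading term no longer grows polynomially with $K$, and the bound improves on the $\sqrt K\varepsilon^{-2}$ cost of optimal variance-reduced sampling for $1\ll K\ll\varepsilon^{-2}$. Both results hold in deterministic and stochastic settings.

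## 1 Introduction

Federated systems often connect agents whose architectures and latent dimensions differ, so that their parameters cannot be averaged. Sheaf-based federated representation learning (D'Acunto et al., 2026) couples such agents through their outputs. Neighbors encode a common set of pilots, relate the two encodings by a learned isometry, and penalize the remaining disagreement.

The main theorem of that work (Thm. H.3, with the stochastic counterpart Thm. H.4) concerns an alternation of exact Procrustes updates and gradient steps. With full-batch normalization, it gives a squared gradient norm of order $1/T$ after $T$ rounds. This order is optimal per gradient evaluation for smooth nonconvex problems (Carmon et al., 2020). It need not be optimal per transmitted bit, since each round sends all $K$ pilot representations across every edge.

A natural remedy is to subsample the pilots. Variance reduction then lowers the cost of a round from $K$ to $\sqrt K$, which is the limit for black-box finite sums. However, the alignment penalty is not a black box. Its Jacobians have Hilbert–Schmidt norm bounded independently of $K$, and they vary slowly during training. For the sender, this means that successive changes of the pilot matrix lie close to a low-dimensional subspace, which can be learned from those changes. For the receiver, it means that isotropic sketching noise has an effect independent of $K$.

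**Contributions.** We combine these two facts to strengthen the convergence theorem of Sheaf-FRL in terms of communication. Specifically, *(i)* we bound the size of an online dictionary for the increments of a pilot matrix, independently of $K$ and of the number of parameters; *(ii)* we build a multiscale protocol that tracks the cross-covariances and their derivatives; *(iii)* we retain the $\mathcal O(1/T)$ rate at exact Procrustes maps, with no rank condition, while reducing the leading communication factor from $K$ to $K^{1/4}$; and *(iv)* we reduce this factor to a polylogarithm for joint stationarity, which implies the former criterion when the maps are well conditioned.

| Method | Criterion | Communication, up to logarithms |
|---|---|---|
| Sheaf-FRL | gradient at exact maps | $K\varepsilon^{-2}$ ($K\varepsilon^{-4}$ with a fixed minibatch size) |
| **Thm. 1** | gradient at all exact maps | $K^{1/4}\varepsilon^{-2}+K^{5/6}\varepsilon^{-5/3}+K\varepsilon^{-1}$ |
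| Riemannian SPIDER on the pilots | joint gradient | $\min\{K+K^{1/2}\varepsilon^{-2},\ \varepsilon^{-3}\}$ |
| **Thm. 2** | joint gradient and Procrustes gap | $\varepsilon^{-2}+K^{2/3}\varepsilon^{-5/3}+K\varepsilon^{-1}$ |

## 2 Related Work

**Variance reduction and nonsmooth composition.** The recursive estimators SARAH, SPIDER and PAGE (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021) lead to a complexity of $\mathcal O(K+\sqrt K\varepsilon^{-2})$ for sums of $K$ smooth terms, also on manifolds (Zhang et al., 2018). This is optimal for black-box access to the terms, even under individual smoothness (Peng et al., 2026). To our knowledge, applying it to the pilots gives the best communication bound available from earlier work. We use the same recursion, but on residuals left by a learned dictionary.

Eliminating the maps makes the objective nonsmooth. For convex outer functions, Zhang and Xiao (2022) obtain $K+K^{4/5}\varepsilon^{-2}$, whereas our outer function is concave. Our treatment of it borrows the ideas of examining nearly active pieces (Pang et al., 2017) and of searching a positive spanning set (Beck and Hallak, 2020).

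**Compressed communication.** Compressed exchange of embeddings is studied in vertical federated learning (Castiglia et al., 2022; Valdeira et al., 2025), with guarantees that deteriorate as the compression increases. MARINA (Gorbunov et al., 2021) compresses gradient differences, and CORE (Yue et al., 2023) uses shared random projections under a bound on the Hessian trace. FedNL (Safaryan et al., 2022) learns Hessians through compressed updates, while Azam et al. (2022) reuse past gradient directions. Our sketches are those of Alon et al. (1999), and our dictionary rule resembles the approximate linear dependence test of Engel et al. (2004). What we add is the bound on the dictionary size along a training trajectory and its multiscale use. We place no trace condition on the Hessians of the local losses.

## 3 Framework and Problem Formulation

### 3.1 Agents and alignment objective

We follow the model of D'Acunto et al. (2026). There are $N$ agents on a graph. Agent $i$ has parameters $\theta_i$, a local loss $\mathcal L_i$, and a latent dimension $d_i\le d$. Its $K$ pilot representations have unit norm and form the columns of $A_i(\theta_i)\in\mathbb R^{d_i\times K}$. We set $Z_i=A_i/\sqrt K$. The pilots are centered with their full-batch mean, which is the case $\alpha=1$ of that paper. Frozen normalization statistics are also allowed.

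Throughout, $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert–Schmidt norm, so that $\|Z_i\|=1$. The nuclear norm is $\|\cdot\|_*$.

An edge $e=(i,j)$ with $d_i\ge d_j$ carries a weight $\lambda_e>0$ and a map $V_e\in\mathbb R^{d_i\times d_j}$ with $V_e^\top V_e=I$. With the cross-covariance $C_e=Z_iZ_j^\top$, the objective is

$$
J(\theta,V)=\sum_i\mathcal L_i(\theta_i)+\sum_{e=(i,j)}\frac{\lambda_e}{2}\|Z_i-V_eZ_j\|^2
=\sum_i\mathcal L_i(\theta_i)+\sum_e\lambda_e\big(1-\langle V_e,C_e\rangle\big).
$$

The minimizing maps are the polar factors $\operatorname{polar}(C_e)$ (Schönemann, 1966). Hence

$$
\Phi(\theta):=\min_VJ(\theta,V)=\sum_i\mathcal L_i(\theta_i)+\sum_e\lambda_e\big(1-\|C_e\|_*\big).
$$

Let $D_{e,i}$ be the derivative of $C_e$ with respect to $\theta_i$. Then

$$
\nabla_{\theta_i}J=\nabla\mathcal L_i-\sum_{e\ni i}\lambda_eD_{e,i}^*V_e. \tag{1}
$$

**Assumption 1.** Each $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\Delta:=\Phi(\theta^0)-\inf J<\infty$.

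**Assumption 2.** For some $G\ge1$, the Jacobians satisfy $\|\mathrm DZ_i(\theta_i)\|\le G$ and $\|\mathrm DZ_i(\theta_i)-\mathrm DZ_i(\theta_i')\|\le G\|\theta_i-\theta_i'\|$.

**Assumption 3.** Agent $i$ can draw independent unbiased estimates of $\nabla\mathcal L_i$ with variance at most $\sigma^2$. The deterministic setting is $\sigma=0$.

The quantity $\|\mathrm DZ_i\|^2$ is the *average* over pilots of the squared norm of the encoder Jacobian. Thus $G$ is independent of $K$ whenever the encoder has bounded first and second derivatives. Assumption 2 is formally stronger than smoothness of $J$. It holds for backbones with bounded derivatives whose outputs stay away from their normalization means, which is how the original paper justifies that smoothness.

We write $\lesssim$ and $\mathcal O$ for bounds up to factors polynomial in $N,d,L,G,\Delta$ and $\max_e\lambda_e$. These factors never depend on $K$, $T$, $\sigma$ or the number of parameters. The notation $\tilde{\mathcal O}$ also hides powers of $\log(KT)$.

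### 3.2 Stationarity measures

The first measure is

$$
\mathsf S(\theta):=\max\big\{\|\nabla_\theta J(\theta,V)\| : V\in\arg\min J(\theta,\cdot)\big\}.
$$

It dominates the gradient norm in the original theorem, however ties in the Procrustes problems are broken.

The second measure treats the maps as variables. Let $\operatorname{Tan}_V(C)=C-V(V^\top C+C^\top V)/2$ be the orthogonal projection onto the tangent space of the Stiefel manifold at $V$. We set $\mathsf R=\mathsf R_1+\mathsf R_2$, where

$$
\mathsf R_1(\theta,V)=\|\nabla_\theta J\|+\sum_e\lambda_e\|\operatorname{Tan}_{V_e}(C_e)\|,
\qquad
\mathsf R_2(\theta,V)=J(\theta,V)-\Phi(\theta).
$$

Thus $\mathsf R$ controls both the joint gradient and the global suboptimality of the maps.

**Problem 1.** Find a point at which $\mathsf S$, or $\mathsf R$, is at most $\varepsilon$ in expectation, while transmitting as few bits as possible. Agents may share random coins and compute exactly on what they hold, but they do not exchange parameters or private data.

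## 4 The Sketched Sheaf-FRL Algorithm

Let the horizon $T\ge4$ be a power of four, and set $h=T^{-1/2}$. In each round, every $\theta_i$ moves by at most $h$. Rounds are grouped into *epochs* of length $1/h$.

We take $q=3/4$ for the criterion $\mathsf S$ and $q=1/2$ for $\mathsf R$. Let $\lfloor x\rfloor_2$ denote the largest power of two not exceeding $\max\{1,x\}$, and define

$$
r=2^\Lambda=\big\lfloor\min\{\sqrt K,\ (K^{1-q}h)^{-1/3}\}\big\rfloor_2,
\qquad
b=\big\lceil(\Lambda+1)K^q/r\big\rceil. \tag{2}
$$

There are $\Lambda+1$ levels, with nominal dimensions and periods

$$
m_\ell=4^\ell\ \ (1\le\ell\le\Lambda),\qquad m_{\Lambda+1}=K,\qquad
\tau_\ell=\big\lfloor\min\{m_\ell/b,\ 1/h\}\big\rfloor_2. \tag{3}
$$

Since $4^\Lambda\le K$, each period divides the next, and all of them divide $1/h$.

### 4.1 Step 1: Dictionary Update

We describe one agent and omit its index. It keeps subspaces $\mathcal U_1,\dots,\mathcal U_\Lambda$ of its matrix space. We let $\mathcal U_0=\{0\}$ and let $\mathcal U_{\Lambda+1}$ be the whole space. The agent maintains a decomposition

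$$
Z^t=P_t+\sum_{\ell=1}^{\Lambda+1}X^\ell_t. \tag{4}
$$

Its neighbors know the subspaces and $P_t$, but not the *pending* matrices $X^\ell_t$.

At the start of an epoch, the agent broadcasts $Z^t$, sets $P_t=Z^t$ and $X_t^\ell=0$, and resets $\mathcal U_1,\dots,\mathcal U_\Lambda$ to $\{0\}$. In every other round it forms $W_t=Z^t-Z^{t-1}$, sets $P_t=P_{t-1}$, and proceeds as follows.

1. *Extend.* For each $\ell\le\Lambda$ with $\operatorname{dist}(W_t,\mathcal U_\ell)>2^{-\ell}Gh$, broadcast a rounded copy $\bar W_t$ with $\|\bar W_t-W_t\|\le2^{-\ell}Gh/4$. Add this *atom* to the spanning set of $\mathcal U_\ell$.
2. *Split.* With $\Pi_\ell$ the orthogonal projector onto the updated $\mathcal U_\ell$, set $X^\ell_t=X^\ell_{t-1}+(\Pi_\ell-\Pi_{\ell-1})W_t$ for every level.
3. *Flush.* If $\tau_\ell$ divides $t$, broadcast the coordinates of $X_t^\ell$ in a commonly computed orthonormal basis of $\mathcal U_\ell+\mathcal U_{\ell-1}$. Add $X_t^\ell$ to $P_t$ and reset $X_t^\ell$ to zero.

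The flush is well defined because the subspaces only grow within an epoch.

### 4.2 Step 2: Tracking of the Cross-Covariances

For each agent and level, fresh common coins supply $b$ independent uniform sign matrices $\Xi_1,\dots,\Xi_b$. They define the sketch

$$
Q_tX=\frac1b\sum_{a=1}^b\langle\Xi_a,X\rangle\,\Xi_a.
$$

The agent broadcasts the $2b$ scalars that determine $Q_tX^\ell_t$ and $Q_tX^\ell_{t-1}$. A neighbor holding linear maps $M_t$ then *tracks* $M_tX_t^\ell$ by

$$
y_t=\begin{cases}0,&\text{if }\tau_\ell\text{ divides }t,\\[2pt] y_{t-1}+M_tQ_tX^\ell_t-M_{t-1}Q_tX^\ell_{t-1},&\text{otherwise.}\end{cases} \tag{5}
$$

On an edge $e=(i,j)$, this recursion is used in two ways.

*Derivatives.* We have $D_{e,i}=M_tZ_j$, where $M_t$ sends a matrix $Y$ to the linear map $s\mapsto\mathrm DZ_i(\theta_i^t)[s]\,Y^\top$. Agent $i$ forms $\hat D_{e,i}$ by adding to $M_tP_j$ the tracked values of all the $M_tX_j^\ell$. Agent $j$ does the same, with transposes.

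*Cross-covariances.* By (4),

$$
C_e=\Big[Z_iP_j^\top+\sum_\ell\Big(\sum_{k\ge\ell}X_i^k\Big)(X_j^\ell)^\top\Big]
+\Big[P_i(Z_j-P_j)^\top+\sum_\ell X_i^\ell\Big(\sum_{k>\ell}X_j^k\Big)^\top\Big]. \tag{6}
$$

Agent $i$ estimates the first bracket, tracking each summand as a linear function of $X_j^\ell$. Agent $j$ estimates the second, tracking each summand as a linear function of $X_i^\ell$. They exchange the two rounded $d_i\times d_j$ results and add them, obtaining a common estimate $\hat C_e$.

Finally, agent $i$ averages $\max\{1,\lceil\sigma^2T\rceil\}$ local gradient samples to obtain an estimate $\hat g_i$ of $\nabla\mathcal L_i$.

### 4.3 Step 3: Update of Neural Parameters and Maps

**Exact-map rule ($q=3/4$).** Agent $i$ forms the concave model

$$
\psi_i(s)=\langle\hat g_i,s\rangle-\sum_{e\ni i}\lambda_e\big(\|\hat C_e+\hat D_{e,i}s\|_*-\|\hat C_e\|_*\big).
$$

The span of $\hat g_i$ and the ranges of the $\hat D_{e,i}^*$ has dimension at most $\kappa:=1+Nd^2$. The agent computes an orthonormal basis $(w_a)$ of this span, and lets $s_i$ minimize $\psi_i$ over the finite set $\{0\}\cup\{\pm hw_a\}$.

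It sends $\psi_i(s_i)$, rounded to within $h^2$, to its neighbors. If its rounded value is the smallest in its closed neighborhood, with ties broken by index, it sets $\theta_i^{t+1}=\theta_i^t+s_i$. Otherwise it stays. No maps are needed during training. At the returned point they are obtained by one ordinary Sheaf-FRL exchange of $\mathcal O(K)$ scalars.

**Joint rule ($q=1/2$).** Start from any feasible maps. With probability $h$, decided by a common coin, keep $\theta$ and set $V_e^{t+1}=\operatorname{polar}(\hat C_e)$ on every edge. Otherwise, with $\operatorname{dir}(x)=x/\|x\|$ and $\operatorname{dir}(0)=0$, set

$$
\theta_i^{t+1}=\theta_i^t-h\operatorname{dir}\Big(\hat g_i-\sum_{e\ni i}\lambda_e\hat D_{e,i}^*V_e^t\Big),
\qquad
V_e^{t+1}=\operatorname{polar}\big(V_e^t+h\operatorname{dir}(\operatorname{Tan}_{V_e^t}\hat C_e)\big).
$$

Both endpoints compute $V_e^{t+1}$ from the common $\hat C_e$, with a fixed tie-breaking rule.

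**Convergence analysis.** The following results are proved in App. A.

**Theorem 1 (Exact maps).** *Under Assumptions 1–3, the exact-map rule has the following properties.*

1. ***Stationarity rate.***
$$
\mathbb E\Big[\min_{t<T}\mathsf S(\theta^t)^2\Big]\le\mathbb E\Big[\Big(\frac1T\sum_{t<T}\mathsf S(\theta^t)\Big)^2\Big]\lesssim\frac1T.
$$
2. ***Communication.*** *Every run transmits at most $\tilde{\mathcal O}\big(K^{1/4}T+K^{5/6}T^{5/6}+K\sqrt T\big)$ bits.*

**Theorem 2 (Joint stationarity).** *Under Assumptions 1–3, the joint rule has the following properties.*

1. ***Stationarity rate.*** $\ \frac1T\sum_{t<T}\mathbb E\,\mathsf R(\theta^t,V^t)\lesssim T^{-1/2}$.
2. ***Communication.*** *Every run transmits at most $\tilde{\mathcal O}\big(T+K^{2/3}T^{5/6}+K\sqrt T\big)$ bits.*

**Proposition 3 (Well-conditioned maps).** *If the smallest singular value of every $C_e(\theta)$ is at least $\mu>0$, then $\mathsf S(\theta)\lesssim\mathsf R(\theta,V)/\mu$ for all feasible $V$.*

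Taking $T$ of order $\varepsilon^{-2}$ and returning a uniformly random iterate gives the bounds of Sec. 1. For $T\ge K^4$, the joint rule sends only polylogarithmically many bits per round on average. By Prop. 3, it also meets the original criterion whenever the cross-covariances are well conditioned at the returned point. No such condition is needed along the trajectory.

**Discussion.** *Communication)* Each round uses a constant number of exchanges between neighbors. Without the dictionaries, that is, with $r=1$, Eq. (2) would require $K^q$ sketches per round, which for $q=1/2$ is the SPIDER cost. *Privacy)* The messages of Steps 1 and 2 are functions of the pilot matrices and the common coins. No Jacobian is transmitted. The exact-map rule reveals one further scalar per round. *Local computation)* A round takes $\tilde{\mathcal O}(1)$ backward passes over the pilots, where the constant includes a factor $d^2$. The total number of local gradient samples is $\mathcal O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$, as in the original stochastic theorem.

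## 5 Limitations

The improvement concerns communication, and it requires Assumption 2 and a modified update. The gains are asymptotic in $K$ and $1/\varepsilon$, the constants grow polynomially with $N$ and $d$, and we report no experiments. We prove no matching communication lower bound. For $K\ge\varepsilon^{-2}$, Thm. 2 does not improve on the $\varepsilon^{-3}$ cost of online variance reduction. Running normalization means, the confidence gate and the strict-privacy protocol of the original paper are not treated.

## 6 Conclusions and Future Work

The convergence rate of Sheaf-FRL can be attained without sending the pilot matrices in every round, and with less communication than optimal black-box subsampling. The same Jacobian bound makes the sender's increments compressible and the receiver insensitive to sketching noise. Two questions remain open: whether the factor $K^{1/4}$ is necessary at degenerate cross-covariances, and whether the terms in $\varepsilon^{-5/3}$ can be lowered.

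## A Convergence Analysis

We first analyze Steps 1 and 2. This analysis uses only two properties of the trajectory: $\|\theta_i^t-\theta_i^{t-1}\|\le h$, and $\theta^t$ is determined before the randomness of round $t$ is drawn. For a random element $Y$, we write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

### A.1 Auxiliary results

**Lemma A.1 (Dictionary size).** *In each epoch, level $\ell\le\Lambda$ receives at most $12\cdot4^\ell$ atoms. Moreover, for every $\ell\le\Lambda+1$,*

$$
\|(\Pi_\ell-\Pi_{\ell-1})W_t\|\le v_\ell:=3\cdot2^{-\ell}Gh.
$$

*Proof.* Let $s_t=\theta^t-\theta^{t-1}$ and $B_t=\int_0^1\mathrm DZ(\theta^{t-1}+us_t)\,du$. Then $W_t=B_ts_t$ and $\|B_t\|\le G$. By Assumption 2,

$$
\|B_{t+1}-B_t\|\le G\int_0^1\|(1-u)s_t+us_{t+1}\|\,du\le Gh.
$$

Consider the nonnegative potential $\|(I-\Pi_\ell)B_t\|^2$. It starts at no more than $G^2$. Replacing $B_t$ by $B_{t+1}$ raises it by at most $2G\cdot Gh$, so its total increase over an epoch is at most $2G^2$.

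Suppose an atom is added in round $t$, and put $\omega=2^{-\ell}Gh$. Let $U=\operatorname{dir}((I-\Pi_\ell)\bar W_t)$, with the projector taken before the addition. Then

$$
\langle U,W_t\rangle\ge\operatorname{dist}(\bar W_t,\mathcal U_\ell)-\omega/4\ge\operatorname{dist}(W_t,\mathcal U_\ell)-\omega/2>\omega/2.
$$

Since $\|s_t\|\le h$, this gives $\|B_t^*U\|\ge2^{-\ell}G/2$. The addition lowers the potential by exactly $\|B_t^*U\|^2\ge4^{-\ell}G^2/4$. The total decrease is at most $3G^2$, so there are at most $12\cdot4^\ell$ additions.

After the extension, $\|(I-\Pi_\ell)W_t\|\le2^{-\ell}Gh$ for all $0\le\ell\le\Lambda+1$. The second claim follows from the triangle inequality. ∎

**Lemma A.2 (Tracking one level).** *Suppose that $M_t$ is determined before $Q_t$ is drawn and that $\|M_t\|\le\rho$. Suppose also that $\|M_t-M_{t-1}\|\le\rho/\tau_\ell$ whenever $\tau_\ell$ does not divide $t$. Then (5) satisfies*

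$$
\|y_t-M_tX_t^\ell\|_{L^2}\lesssim\frac{\rho h\sqrt K}{rb}.
$$

*Proof.* If $\tau_\ell=1$, then $y_t$ and $X_t^\ell$ both vanish. We therefore assume $\tau_\ell>1$, so that $\tau_\ell\le m_\ell/b$.

Let $\xi$ be a uniform sign vector, and let $M$ and $x$ be fixed. Expanding the fourth moments gives

$$
\mathbb E\|M(\xi\xi^\top-I)x\|^2=\|M\|^2\|x\|^2+\|Mx\|^2-2\sum_k\|Me_k\|^2x_k^2\le2\|M\|^2\|x\|^2.
$$

Hence $M(Q_t-I)x$ has mean zero and $L^2$ norm at most $\sqrt{2/b}\,\|M\|\|x\|$.

The error $y_t-M_tX_t^\ell$ vanishes at multiples of $\tau_\ell$. In any other round its increment is

$$
M_t(Q_t-I)(X_t^\ell-X_{t-1}^\ell)+(M_t-M_{t-1})(Q_t-I)X_{t-1}^\ell.
$$

Every factor other than $Q_t$ is determined before $Q_t$ is drawn, so these increments are martingale differences. By Lemma A.1, $\|X_t^\ell-X_{t-1}^\ell\|\le v_\ell$ and $\|X_{t-1}^\ell\|\le\tau_\ell v_\ell$. Each increment thus has $L^2$ norm at most $2\sqrt{2/b}\,\rho v_\ell$. By orthogonality,

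$$
\|y_t-M_tX_t^\ell\|_{L^2}\le\sqrt{8\tau_\ell/b}\;\rho v_\ell\lesssim\frac{\rho h\,2^{-\ell}\sqrt{m_\ell}}{b}.
$$

The factor $2^{-\ell}\sqrt{m_\ell}$ equals $1$ for $\ell\le\Lambda$ and $\sqrt K/(2r)$ for $\ell=\Lambda+1$. Both values are at most $\sqrt K/r$. ∎

Define the errors of round $t$ by

$$
E_1^t=\sum_i\|\hat g_i-\nabla\mathcal L_i\|+\sum_i\sum_{e\ni i}\|\hat D_{e,i}-D_{e,i}\|,
\qquad
E_0^t=\sum_e\|\hat C_e-C_e\|.
$$

**Lemma A.3 (Accuracy).** *With $\mathcal O(\log(KT))$ bits per transmitted scalar, $\|E_1^t\|_{L^2}\lesssim h$. Moreover, $\|E_0^t\|_{L^2}\lesssim h$ for $q=1/2$, and $\|E_0^t\|_{L^2}\lesssim h^2$ for $q=3/4$.*

*Proof.* We first consider the estimates that unrounded messages would produce along the actual trajectory, with the actual atoms. By Lemma A.2 and (2), the sum of the tracking errors over all levels has $L^2$ norm

$$
\lesssim(\Lambda+1)\frac{\rho h\sqrt K}{rb}\le\rho hK^{1/2-q}. \tag{7}
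$$

**(i) Derivatives.** The map $M_t:Y\mapsto\mathrm DZ_i(\theta_i^t)[\cdot]\,Y^\top$ has Hilbert–Schmidt norm $\sqrt{d_j}\,\|\mathrm DZ_i\|\le\sqrt d\,G$. Likewise, $\|M_t-M_{t-1}\|\le\sqrt d\,Gh\le\sqrt d\,G/\tau_\ell$. Thus (7) applies with $\rho=\sqrt d\,G$ and gives an error $\lesssim h$. The local gradient estimates have variance at most $1/T=h^2$.

**(ii) Cross-covariances.** Set $\rho_0=\sum_{k:\tau_k>1}\tau_kv_k$. The bound $\tau_k\le1/h$ gives $\rho_0\lesssim1$. The bounds $\tau_k\le m_k/b$ and $r\le K/r$ give

$$
\rho_0\lesssim\frac hb\Big(r+\frac Kr\Big)\lesssim hK^{1-q}.
$$

Fix $\ell$ with $\tau_\ell>1$, and let $H_t=\sum_{k\ge\ell}X_{i,t}^k$. Then $\|H_t\|\le\rho_0$. If $\tau_\ell$ does not divide $t$, no level $k\ge\ell$ is flushed in round $t$, and so

$$
\|H_t-H_{t-1}\|\le\sum_{k\ge\ell}v_k\le\rho_0/\tau_\ell.
$$

The map $Y\mapsto H_tY^\top$ has Hilbert–Schmidt norm $\sqrt{d_j}\,\|H_t\|$. Hence (7) applies to the first bracket of (6) with $\rho=\sqrt d\,\rho_0$, and in the same way to the second. Consequently,

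$$
\|E_0^t\|_{L^2}\lesssim hK^{1/2-q}\min\{1,hK^{1-q}\}.
$$

The right-hand side is at most $h$ for $q=1/2$ and at most $h^2$ for $q=3/4$.

**(iii) Rounding.** Each $\hat D_{e,i}$, and each estimated bracket of (6), is affine in the received scalars of the current epoch other than atoms. There are $\mathcal O((\Lambda+1)(K+b)/h)$ such scalars. Their coefficients have norm $\mathcal O(\sqrt K)$, because the flush bases are orthonormal and a sign matrix has norm at most $\sqrt{dK}$. All transmitted values have magnitude polynomial in $K/h$. Therefore $\mathcal O(\log(K/h))$ bits per scalar suffice to change every estimate by at most $h^2$. The same word length achieves the precision prescribed for the atoms. ∎

**Lemma A.4 (Cost).** *The number of bits transmitted per round, averaged over an epoch, is at most*

$$
\tilde{\mathcal O}\big(K^{q-1/2}+K^{(1+2q)/3}h^{1/3}+Kh\big).
$$

*Proof.* By Lemma A.1, an agent sends at most $16r^2$ atoms per epoch. Together with the initial broadcast, these cost $\mathcal O(Khr^2)$ scalars per round.

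A flush at level $\ell$ has $\mathcal O(m_\ell)$ coordinates, again by Lemma A.1, and $m_\ell/\tau_\ell\le2(b+m_\ell h)$ by (3). The sketches cost $2b$ scalars per level, and all remaining messages cost $\mathcal O(1)$. Since $K^q/r\ge1$ and $\Lambda\le\log_2K$, the total is $\tilde{\mathcal O}(K^q/r+Khr^2)$. Finally, (2) gives

$$
\frac{K^q}{r}\le2K^{q-1/2}+2K^{(1+2q)/3}h^{1/3},
\qquad
Khr^2\le Kh+K^{(1+2q)/3}h^{1/3}.\qquad∎
$$

Multiplying by $T$ and substituting $h=T^{-1/2}$ proves the communication claims of both theorems.

### A.2 Exact maps

*Proof of Theorem 1.* Fix a round, write $\theta=\theta^t$, and let $\delta_t=h^2+hE_1^t+E_0^t$. For a vector $s$ in the parameter space of agent $i$, we write $\theta+s$ for a change in that block only.

**(i) Model accuracy.** Let $\|s\|\le h$. By Assumptions 1 and 2,

$$
|\mathcal L_i(\theta_i+s)-\mathcal L_i(\theta_i)-\langle\nabla\mathcal L_i,s\rangle|\le\frac{Lh^2}{2},
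\qquad
\|C_e(\theta+s)-C_e(\theta)-D_{e,i}s\|\le\frac{Gh^2}{2}. \tag{8}
$$

The nuclear norm is $\sqrt d$-Lipschitz with respect to the Frobenius norm. Hence

$$
|\Phi(\theta+s)-\Phi(\theta)-\psi_i(s)|\lesssim\delta_t. \tag{9}
$$

**(ii) Decrease of the best model.** Let $V^\star$ attain the maximum defining $\mathsf S(\theta)$. Some agent $i$ has $\|\nabla_{\theta_i}J(\theta,V^\star)\|\ge\mathsf S(\theta)/\sqrt N$. Put

$$
s^\star=-\frac{h}{\sqrt\kappa}\operatorname{dir}\big(\nabla_{\theta_i}J(\theta,V^\star)\big).
$$

Since $J(\theta,V^\star)=\Phi(\theta)$, the bounds (8) yield

$$
\Phi(\theta+s^\star)\le J(\theta+s^\star,V^\star)\le\Phi(\theta)-\frac{h\,\mathsf S(\theta)}{\sqrt{N\kappa}}+\mathcal O(h^2).
$$

The value $\psi_i(s^\star)$ depends only on the projection of $s^\star$ onto the span of the $w_a$. By the Cauchy–Schwarz inequality, $\sum_a|\langle s^\star,w_a\rangle|\le h$, so this projection lies in the convex hull of $\{0\}\cup\{\pm hw_a\}$. Concavity of $\psi_i$ then gives $\psi_i(s_i)\le\psi_i(s^\star)$. Together with (9),

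$$
\min_j\psi_j(s_j)\le-\frac{h\,\mathsf S(\theta)}{\sqrt{N\kappa}}+\mathcal O(\delta_t).
$$

**(iii) Descent.** No two moving agents are adjacent. The change in $\Phi$ is therefore the sum of the changes that each would cause alone. Every mover has $\psi_j(s_j)\le\psi_j(0)=0$. The agent ranked first in the whole network moves, and its model value is within $2h^2$ of the minimum. Applying (9) to each mover gives

$$
\Phi(\theta^{t+1})\le\Phi(\theta^t)-\frac{h\,\mathsf S(\theta^t)}{\sqrt{N\kappa}}+\mathcal O(\delta_t).
$$

**(iv) Rate.** Summing over $t<T$ and using $hT=1/h$, we obtain on every run

$$
\frac1T\sum_{t<T}\mathsf S(\theta^t)\lesssim h\Delta+h+\frac1T\sum_{t<T}\Big(E_1^t+\frac{E_0^t}{h}\Big).
$$

By Minkowski's inequality and Lemma A.3, the right-hand side has $L^2$ norm $\lesssim h=T^{-1/2}$. ∎

### A.3 Joint stationarity

*Proof of Theorem 2.* Write $J^t=J(\theta^t,V^t)$, and define $\mathsf R_1^t$, $\mathsf R_2^t$ and $\mathsf R^t$ in the same way. The iterates lie in a deterministic bounded set, so all expectations below are finite.

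**(i) Procrustes rounds.** We have

$$
\langle\operatorname{polar}(\hat C_e),C_e\rangle\ge\|\hat C_e\|_*-\sqrt d\,\|\hat C_e-C_e\|\ge\|C_e\|_*-2\sqrt d\,\|\hat C_e-C_e\|.
$$

Hence $J^{t+1}\le J^t-\mathsf R_2^t+\mathcal O(E_0^t)$.

**(ii) Gradient rounds.** The matrix $U_e=\operatorname{dir}(\operatorname{Tan}_{V_e^t}\hat C_e)$ is tangent at $V_e^t$, so

$$
(V_e^t+hU_e)^\top(V_e^t+hU_e)=I+h^2U_e^\top U_e.
$$

It follows that

$$
\|V_e^{t+1}-V_e^t-hU_e\|=\|(I+h^2U_e^\top U_e)^{1/2}-I\|\le h^2/2.
$$

By Assumptions 1 and 2, $J(\cdot,V)$ has an $\mathcal O(1)$-Lipschitz gradient, and $\|C_e(\theta^{t+1})-C_e(\theta^t)\|\le2Gh$. Therefore

$$
J^{t+1}\le J^t+\langle\nabla_\theta J,\theta^{t+1}-\theta^t\rangle-h\sum_e\lambda_e\langle\operatorname{Tan}_{V_e^t}C_e,U_e\rangle+\mathcal O(h^2).
$$

For any $g$ and $\hat g$, we have $\langle g,\operatorname{dir}(\hat g)\rangle\ge\|g\|-2\|g-\hat g\|$. Applying this to every block, with (1), gives

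$$
J^{t+1}\le J^t-h\,\mathsf R_1^t+\mathcal O(h^2+hE_1^t+hE_0^t).
$$

**(iii) Rate.** The coin is independent of the current iterate and estimates, and $1-h\ge1/2$. Combining (i), (ii) and Lemma A.3,

$$
\mathbb EJ^{t+1}\le\mathbb EJ^t-\frac h2\,\mathbb E\,\mathsf R^t+\mathcal O(h^2).
$$

Since $J^0-\inf J\le\Delta+2\sum_e\lambda_e$, summing over $t<T$ and dividing by $hT/2$ proves the claim. ∎

*Proof of Proposition 3.* Fix an edge and drop its index. The matrix $C$ has full column rank, so $V^\star=\operatorname{polar}(C)$ is the unique optimal map. Define

$$
\zeta=\|\operatorname{Tan}_VC\|+\|C\|_*-\langle V,C\rangle.
$$

We show that $\|V-V^\star\|\le4d\zeta/\mu$. If $\mu\le2\sqrt d\,\zeta$, this follows from $\|V-V^\star\|\le2\sqrt d$. Assume therefore that $\mu>2\sqrt d\,\zeta$.

Let $H=(V^\top C+C^\top V)/2$ and $C'=VH$. Then $\|C-C'\|=\|\operatorname{Tan}_VC\|\le\zeta$, so every eigenvalue of $H$ has modulus at least $\mu-\zeta$. Since $\operatorname{tr}H=\langle V,C\rangle$,

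$$
\|H\|_*-\operatorname{tr}H\le\|C\|_*+\sqrt d\,\|C-C'\|-\langle V,C\rangle\le\sqrt d\,\zeta.
$$

A negative eigenvalue of $H$ would give $2(\mu-\zeta)\le\sqrt d\,\zeta$, contradicting the assumption. Thus $H\succeq0$, and $V$ maximizes $\langle\cdot,C'\rangle$ over the Stiefel manifold.

Write $C=V^\star H^\star$ with $H^\star\succeq\mu I$. Then

$$
\frac\mu2\|V-V^\star\|^2\le\frac12\operatorname{tr}\big(H^\star(V-V^\star)^\top(V-V^\star)\big)=\langle C,V^\star-V\rangle\le\langle C-C',V^\star-V\rangle.
$$

Hence $\|V-V^\star\|\le2\zeta/\mu$, which proves the bound.

Finally, (1) and $\|D_{e,i}\|\le G$ give

$$
\mathsf S(\theta)\le\|\nabla_\theta J(\theta,V)\|+2G\sum_e\lambda_e\|V_e-V_e^\star\|\le\Big(1+\frac{8Gd}{\mu}\Big)\mathsf R(\theta,V).
$$

The claim follows because $\mu\le\|C_e\|\le1$. ∎
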